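# Incentivized Bandit Learning without Reading the Feedback: Blind Coupon Schedules under Delays and Self-Reinforcing User Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multi-armed bandit (MAB) model of Zhou et al. (2022), in which a platform steers users with coupons, reviews arrive late, and users favor products with many positive reviews. We ask whether the platform needs to observe anything at all. Call a policy *blind* if its whole coupon schedule is drawn before the first user arrives. In a classical bandit such a policy has linear regret. Here, for any $h(T)\to\infty$, we construct a blind policy whose regret and payment are $o(h(T)\ln T)$ on every instance. It depends only on the horizon $T$ and the number of arms $K$, and it works at every coupon strength at which an adaptive policy can guarantee logarithmic regret. We prove that the factor $h$ cannot be removed. When a lower bound on the gaps is known, blind policies attain logarithmic regret, and we determine the price of blindness. At any fixed coupon strength $g\ge1$, the optimal blind regret is $e^{\Theta(K)}\ln T$. It falls to $O(K\ln T)$ once $g$ is a large enough multiple of $K$. All results allow unknown arm-dependent delays with finite means.

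## 1 Introduction

Online recommender systems are often modeled as MAB problems, although a platform cannot pull an arm itself. Zhou et al. (2022) proposed a model with three features of such systems: (i) the platform influences choices only through coupons; (ii) reviews arrive after random delays; and (iii) positive reviews attract further users. Their UCB-FDF policy estimates the arm means, eliminates inferior arms, and promotes the survivor until it dominates the market. Its regret and payment bounds are $O(\log T)$.

Each of these steps waits for feedback. The users, however, read the same reviews as the platform, so one might leave the learning to them. The obstacle is lock-in: under superlinear reinforcement, an inferior product with an early lead can hold the market forever. A platform that observes nothing cannot tell whether this has happened, and a campaign that removes a bad incumbent may equally remove a good one. This raises two questions:

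(1) Can a coupon schedule fixed in advance make the best arm win, with nearly logarithmic regret and payment?

(2) If so, what does the platform gain by reading the feedback?

We answer both. The main insight is that a better arm needs slightly less promotion to displace a worse arm than the reverse. If the platform promotes the arms in turn with slowly fading intensity, it passes through a range in which the best arm can take the market and no other arm can take it back. The platform need not know where this range lies. Our results are as follows:

- We propose the *Fading Sweeps* policy, which has regret and payment $o(h(T)\ln T)$ for any prescribed $h(T)\to\infty$. It needs no knowledge of the means, biases, delays, reinforcement exponent, or coupon strength (Theorem 3). No blind policy has regret $O(\ln T)$ on every instance (Theorem 6).
- For known model parameters and a known gap bound $\Delta$, we propose the *Blind Tournament* policy, which has logarithmic regret. With strong coupons it uses $O(K\ln T/\Delta^2)$ of them, the order of the UCB-FDF payment bound for equal gaps (Theorem 4).
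- We prove that blindness costs a factor exponential in $K/g$, and that the tournament is optimal up to a factor $O(\ln(2+g))$ in the exponent (Theorem 5).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the policies and the lower bounds. Proofs are in the appendix.

## 2 Related Work

**1) Incentivized Bandits:** Frazier et al. (2014) and Wang & Huang (2018) studied payments to myopic users. Zhou et al. (2021; 2022) added self-reinforcing preferences and introduced the final self-sustaining phase that we also use. All of these policies adapt to observed rewards. Closest in spirit to our question is Immorlica et al. (2018), where the platform fixes in advance which past reviews each user sees and the users do the estimation. That platform can separate users into independent groups. In our model all users respond to the same public counts.

**2) Self-Reinforcing Preferences:** Lock-in under increasing returns was studied by Arthur (1989), and Shah et al. (2018) brought self-reinforcement into bandit learning. In trial-offer markets with known qualities, linear reinforcement leads to a monopoly of the best product (Van Hentenryck et al., 2016), while superlinear reinforcement makes the outcome depend on early history (Maldonado et al., 2018). The potential in our Lemma 2 is a deterministic form of Rubin's exponential embedding (Davis, 1990), and it also appears in Maldonado et al. (2018). An alternating force of fading amplitude is the classical method of demagnetization, which Zaránd et al. (2002) used as an optimization heuristic. Our first policy borrows this idea.

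**3) Delayed and Batched Feedback:** Joulani et al. (2013) bounded the effect of delay through the number of outstanding observations, and our Lemma 1 does the same. Batched bandits (Perchet et al., 2016) limit how often the learner may inspect its data. We study the case of no inspections, for which we know of no earlier regret guarantee under superlinear reinforcement.

## 3 System Model

There are $K\ge2$ arms with Bernoulli rewards of means $\mu_a\in(0,1]$. The best arm is unique and is denoted by $*$. Let $\Delta_a=\mu_*-\mu_a$ and $\Delta_{\min}=\min_{a\ne *}\Delta_a$. In round $t\le T$ a user pulls arm $I_t$, and $T_a(t)$ counts the pulls of arm $a$ up to round $t$.

### 3.1 Delayed Feedback Modeling

Pulling arm $a$ in round $t$ produces a reward $X_{a,t}$, which becomes public after a delay $\tau_{a,t}\in\{0,1,\dots\}$. All rewards and delays are independent. The law of $\tau_{a,t}$ depends only on $a$, and $\bar\tau=\sum_a\mathbb E[\tau_{a,1}]<\infty$. The public score of arm $a$ is

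$$W_a(t)=\theta_a+S_a(t),\qquad S_a(t)=\sum_{s\le t}X_{a,s}\mathbf 1\{I_s=a,\ s+\tau_{a,s}\le t\},$$

where $\theta_a>0$ is an initial bias.

### 3.2 User Preferences and Incentive Impact Modeling

Without a coupon, the user in round $t+1$ pulls arm $a$ with probability

$$p_a(t+1)=\frac{W_a(t)^\alpha}{\sum_iW_i(t)^\alpha},\qquad\alpha>1.$$

In each round the platform may offer one coupon. A coupon for arm $a$ changes the probability of arm $i$ to

$$(1-\epsilon)p_i+\epsilon\mathbf 1\{i=a\},\qquad \epsilon=\frac g{1+g},$$

where $g>0$ is the coupon strength. This is the model of Zhou et al. (2022) with $f(x)=x^\alpha$ and constant incentive impact, as in their experiments. Their theorems allow $f(x)=\Theta(x^\alpha)$ and time-varying impact, which we do not treat, and they require $g>1$.

A policy is **blind** if its sequence of offers is drawn before round 1, independently of everything else. We call a realization of this sequence a *schedule*.

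### 3.3 Regret Modeling

The regret is $R_T=\sum_a\Delta_a\mathbb E[T_a(T)]$. The quantity $\mu_*T-\mathbb E\sum_aS_a(T)$ used by Zhou et al. (2022) lies between $R_T$ and $R_T+\bar\tau$. We measure payment by the expected number $B_T$ of coupons offered.

## 4 Blind Policy Design and Performance Analysis

Let $q_a(t)$ be the probability that $I_t=a$ given the past. We call $N_a(t)=\sum_{s\le t}q_a(s)$ the *exposure* of arm $a$, so that $\sum_aN_a(t)=t$. Our first lemma replaces scores by exposures. It is the only place where delays enter the upper bounds.

**Lemma 1.** (Scores Track Exposures) *Fix $K$, the biases, the delay laws, $\eta\in(0,1]$ and $\zeta>0$. For all large $T$, uniformly over $m\ge\zeta\ln T$, the means, and all non-anticipating rules for choosing arms, the event*

$$\mathcal E(\eta,m)=\big\{|W_a(t)-\mu_aN_a(t)|\le\eta\max\{N_a(t),m\}\ \text{ for all }a\text{ and }t\le T\big\}$$

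*has probability at least $1-2Ke^{-\eta^2m/8}-1/T$.*

Fix $0<\Delta\le\min\{\Delta_{\min},1/2\}$ and define

$$x(t)=\frac{N_*(t)}t,\quad r=1-\frac\Delta2,\quad H=\Big(\frac2\Delta\Big)^{1/(\alpha-1)},\quad \phi_\rho(x)=\frac{x^\alpha}{x^\alpha+\rho^\alpha(1-x)^\alpha}.$$

Let $\Lambda=\Lambda(\alpha)$ be a Lipschitz constant on $[0,1]$ for all $\phi_\rho$ with $3/4\le\rho\le1$. We say that the best arm has **parity** at time $n$ if

$$N_*(n)\ge m\quad\text{and}\quad N_a(n)\le(1+\Delta/2)N_*(n)\ \text{ for all }a.$$

**Lemma 2.** (Parity Is Self-Sustaining) *Let $m\ge256\ln T/\Delta^2$. For large $T$, the event $\mathcal E(\Delta/4,m)$ has probability at least $1-2/T$, and on it the following hold for $1\le t\le T$.*

*(i) $p_*(t+1)\ge\phi_r(x(t))-\Lambda Km/t$.*

*(ii) If parity holds at time $n\le t$ and no coupon is offered in rounds $n+1,\dots,t$, then $t-N_*(t)\le H(n+Km)$.*

**Remark 1.** Suppose a policy stops offering coupons at a time $n\ge Km$ and guarantees parity at that time on $\mathcal E(\Delta/4,m)$. Then

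$$B_T\le n,\qquad R_T\le\mathbb E[T-N_*(T)]\le2Hn+2.\tag{1}$$

These bounds are trivial if $n>T$. The platform therefore never has to identify the best arm. It only has to ensure that this arm is not far behind in exposure.

### 4.1 Unknown Parameters

Define

$$\kappa=\max_{0<x\le1}\frac{\phi_1(x)}x,\qquad g_\alpha=\kappa-1.$$

We have $\phi_1(x)\le x$ on $[0,1/2]$ and $x<\phi_1(x)<1$ on $(1/2,1)$. The maximum is thus attained at some $x_\alpha\in(1/2,1)$, and $0<g_\alpha<1$. For example, $g_2=(\sqrt2-1)/2$.

> **Algorithm 1: Fading Sweeps.**
>
> **Require:** $K$, $T$, and an integer $L\ge1$. Set $t_j=2^{Lj}\lceil KL^2\ln T\rceil$.
>
> 1. **Initialization:** Offer nothing up to round $t_0$.
> 2. **Sweeping Phase:** For sweep $i=0,\dots,L-1$ and arm $a=1,\dots,K$, let $j=iK+a$. In each round of $(t_{j-1},t_j]$, independently offer a coupon for $a$ with probability $1-i/L$.
> 3. **Self-Sustaining Phase:** Offer nothing after round $n=t_{KL}$.

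**Theorem 3.** (Fading Sweeps) *If $g\ge g_\alpha$ and $L\ge L_0(\alpha,\Delta)$, then Algorithm 1 satisfies (1) for all large $T$, uniformly in $L$.*

*In particular, given $h(T)\to\infty$, let $L=L(T)\to\infty$ slowly enough that $n=o(h(T)\ln T)$. This one policy satisfies*

$$R_T+B_T=o(h(T)\ln T)$$

*for every $\alpha>1$, every $g\ge g_\alpha$, and all means, biases and delay laws.*

**Remark 2.** The condition $g\ge g_\alpha$ covers the whole range $g>1$ of UCB-FDF. Proposition 7 shows that even adaptive policies need it.

### 4.2 Known Parameters

The constants in Theorem 3 are very large. If $\alpha$, $g\ge1$ and $\Delta$ are known, the platform can instead give each challenger just enough coupons to draw level with the unknown incumbent. Strong coupons let several arms challenge at once. Set

$$m=\Big\lceil\frac{256\ln T}{\Delta^2}\Big\rceil,\qquad k=\min\Big\{K,\max\Big\{1,\Big\lfloor\frac{g\Delta}{16}\Big\rfloor\Big\}\Big\},\qquad J=\Big\lceil\frac Kk\Big\rceil,$$

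$$A=\Big\lceil\frac{C_1H}\Delta\Big\rceil,\qquad F(z)=\epsilon+(1-\epsilon)\phi_1(z)-z,\qquad s_g=\int_0^{1/2}\frac{dz}{F(z)},$$

where $C_1\ge32$ is a sufficiently large constant depending only on $\alpha$.

> **Algorithm 2: Blind Tournament.**
>
> **Require:** A partition of the arms into $J$ groups of size at most $k$. Coupons within a step are offered in consecutive rounds.
>
> 1. **Opening Phase:** If $k=1$, offer nothing up to round $Km$ and set $J'=J$. If $k\ge2$, set $J'=J-1$ and run a *heat* for each group $1,\dots,J$, beginning at time $0$. A heat starting at time $t$ gives each member of its group $\max\{2m,\lceil16t/\Delta\rceil\}$ coupons.
> 2. **Challenge Phase:** For $j=1,\dots,J'$, offer nothing until the elapsed time has been multiplied by $A$, and call the new time $t$. Then give each member of group $j$ exactly $\lceil(e^{s_g}-1)t\rceil$ coupons if $k=1$, or $t$ coupons if $k\ge2$.
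> 3. **Self-Sustaining Phase:** Call the current time $n$, and offer nothing afterwards.

**Theorem 4.** (Blind Tournament) *Let $g\ge1$. For all large $T$, uniformly over means with $\Delta_{\min}\ge\Delta$, Algorithm 2 satisfies (1) with*

$$n\le\frac{CK\ln T}{\Delta^2}\Big(\frac k\Delta\Big)^{C(J-1)},$$

*where $C$ depends only on $\alpha$. If $g\ge16K/\Delta$, then $n=2Km=O(K\ln T/\Delta^2)$.*

## 5 Lower Bounds

Throughout this section, $K\ge2$, $\alpha>1$, $g>0$, the biases and the delay laws are arbitrary but fixed, and the policy may know them. Let $\delta=32^{-\alpha/(\alpha-1)}$. For $a\ne c$, let $\nu_{a,c}$ be the instance with $\mu_a=3/4$, $\mu_c=1/4$, and all other means equal to $\delta/(1+g)$. Each of these instances has $\Delta_{\min}=1/2$.

**Theorem 5.** (Price of Blindness) *For all large $T$, every blind policy satisfies*

$$\max_{a\ne c}R_T(\nu_{a,c})\ \ge\ \frac{\delta K\ln T}{32\ln(2+g)}\Big(1+\frac\delta g\Big)^{\lfloor K/2\rfloor}.$$

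*If the left side is at most $T^{1/3}$, the same lower bound holds for $B_T$.*

Let $R_T^{\rm blind}$ be the minimax regret of blind policies over instances with $\Delta_{\min}\ge\Delta$. In Theorem 4 we have $k\le g$ and $J-1\le32K/(g\Delta)$. Hence, for $g\ge1$ and large $T$,

$$\frac{c_0}{\ln(2+g)}\,e^{c_0K/g}\ \le\ \frac{R_T^{\rm blind}}{K\ln T}\ \le\ C_0\,e^{C_0(K/g)\ln(2+g)},\tag{2}$$

where $c_0,C_0>0$ depend only on $\alpha$ and $\Delta$.

**Remark 3.** For fixed $g>1$ and $\Delta$, (2) gives $R_T^{\rm blind}=e^{\Theta(K)}\ln T$, whereas the UCB-FDF bound is $O(K\ln T)$. A blind platform must at some point give every arm a constant fraction of all traffic so far, and only boundedly many arms fit into one time scale. A coefficient polynomial in $K$ requires $g=\Omega(K/\ln K)$, and $g=\Omega(K)$ suffices.

Next, let $\nu_a^\xi$ be the instance with $\mu_a=1/2+\xi$ and all other means $1/2$.

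**Theorem 6.** (The Factor $h$ Is Necessary) *For every $\beta\ge1$ there is $\xi>0$ such that, for all large $T$, every blind policy with $B_T\le\beta\ln T$ has $\max_aR_T(\nu_a^\xi)\ge\sqrt T$.*

*Consequently, for $g\ge g_\alpha$ and a positive function $h$, some blind policy has regret $O(h(T)\ln T)$ on every instance if and only if $h(T)\to\infty$.*

**Proposition 7.** (Weak Coupons) *If $g<g_\alpha$, there is an instance on which every policy, blind or not, has $R_T\ge T^{1-o(1)}$.*

## 6 Conclusion

Self-reinforcing users can find the best arm for a platform that observes nothing. In terms of the horizon, blindness costs an arbitrarily slowly growing factor. In terms of the number of arms, it costs an exponential factor unless coupons are strong. Our results are asymptotic in $T$, and we have not optimized the dependence on $\Delta$. The factor $\ln(2+g)$ between the exponents in (2) remains open.

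## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $G_a(t)=\sum_{s\le t}X_{a,s}\mathbf 1\{I_s=a\}$ count all rewards of arm $a$, public or not. Its increments are Bernoulli with conditional mean $\mu_aq_a(t)$, so $\exp(\lambda G_a-(e^\lambda-1)\mu_aN_a)$ is a supermartingale. Take $\lambda=\pm\eta/2$ and use $e^\lambda-1\le\lambda+\lambda^2$. By Ville's inequality, outside an event of probability $2Ke^{-\eta^2m/8}$,

$$|G_a(t)-\mu_aN_a(t)|\le\eta N_a(t)/2+\eta m/4\quad\text{for all }a,t.$$

Next,

$$0\le G_a(t)-S_a(t)\le D(t):=\sum_i\sum_{s\le t}\mathbf 1\{\tau_{i,s}>t-s\}.$$

The variable $D(t)$ is a sum of independent indicators with total mean at most $\bar\tau$. With $\lambda=24/(\eta\zeta)$ and $T$ large,

$$\mathbb P\big(D(t)\ge\eta m/8\big)\le\exp\big(e^\lambda\bar\tau-\lambda\eta m/8\big)\le T^{-2}.$$

Also $\theta_a\le\eta m/8$ for large $T$. So with probability at least $1-1/T$,

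$$|W_a(t)-G_a(t)|\le\eta m/4\quad\text{for all }a\text{ and }t\le T.\tag{3}$$

Adding the two error bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

By Lemma 1, the failure probability is at most $2K/T^2+1/T\le2/T$. For $a\ne*$ put $Y_a=\max\{N_a,m\}$. Then $W_a\le(\mu_*-3\Delta/4)Y_a$. Whenever $N_*(t)\ge m$ we also have $W_*\ge(\mu_*-\Delta/4)N_*$, and therefore

$$\frac{p_a(t+1)}{p_*(t+1)}\le\Big(\frac{rY_a(t)}{N_*(t)}\Big)^\alpha.\tag{4}$$

(i) If $N_*(t)<m$, the claimed lower bound is nonpositive. Otherwise, sum (4) over $a\neq *$ and use $\sum_{a\ne*}Y_a^\alpha\le(t-N_*+Km)^\alpha$. This gives $p_*(t+1)\ge\phi_r(N_*(t)/(t+Km))$. The argument of $\phi_r$ is within $Km/t$ of $x(t)$.

(ii) For $n\le s<t$, (4) gives

$$Y_a(s+1)-Y_a(s)\le\big(rY_a(s)/N_*(s)\big)^\alpha\big(N_*(s+1)-N_*(s)\big).$$

By convexity of $y^{1-\alpha}$, and since $N_*$ has increments at most one,

$$Y_a(s)^{1-\alpha}-Y_a(s+1)^{1-\alpha}\le(\alpha-1)r^\alpha\int_{N_*(s)}^{N_*(s+1)}(z-1)^{-\alpha}dz.$$

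Parity gives $rY_a(n)\le(1-\Delta^2/4)N_*(n)\le N_*(n)-1$. Summing over $s$,

$$Y_a(n)^{1-\alpha}-Y_a(t)^{1-\alpha}\le r^\alpha(N_*(n)-1)^{1-\alpha}\le rY_a(n)^{1-\alpha}.$$

Hence $Y_a(t)\le(1-r)^{-1/(\alpha-1)}Y_a(n)=HY_a(n)$. Sum over $a\ne*$. ∎

### A.3 Proof of Theorem 3

*Step 1) Two strict inequalities.* Let $u_\alpha=1-1/\kappa$, so that $g\ge g_\alpha$ means $\epsilon\ge u_\alpha$. Since $\phi_1(x)=1-\phi_1(1-x)$,

$$u_\alpha+(1-u_\alpha)\phi_1(x)-x=(1-x)-\phi_1(1-x)/\kappa\ge0,$$

with strict inequality at $x=0$. Also $(1-u_\alpha)\phi_1(x_\alpha)=x_\alpha$, and $\phi_r>\phi_1$ on $(0,1)$. By compactness there is $\gamma=\gamma(\alpha,\Delta)\in(0,u_\alpha)$ such that

$$u+(1-u)\phi_r(x)-x\ge2\gamma\quad\text{for }0\le x\le x_\alpha,\ \ u_\alpha-\gamma\le u\le u_\alpha,\tag{5}$$

$$(1-u_\alpha)\phi_r(x_\alpha)\ge x_\alpha+\gamma.\tag{6}$$

Take $L_0=\max\{256/\Delta^2,(\Lambda+3)/\gamma\}$ and $m=L\ln T$, and work on $\mathcal E(\Delta/4,m)$. Lemma 2(i) gives $p_*(t+1)\ge\phi_r(x(t))-\gamma$ for $t\ge t_0$.

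Reveal the policy's coins one round at a time. While arm $a$ is promoted in sweep $i$, we then have $q_*=(1-u_i)p_*+u_i\mathbf 1\{a=*\}$ with $u_i=\epsilon(1-i/L)$. Let $i$ be the first sweep with $u_i\le u_\alpha$. Since $1/L\le\gamma<u_\alpha\le\epsilon$, this sweep exists and $u_i\ge u_\alpha-\gamma$. In every round,

$$x(t+1)=x(t)+\frac{q_*(t+1)-x(t)}{t+1}.\tag{7}$$

*Step 2) The best arm takes the market.* Consider its block in sweep $i$. While $x(t)<x_\alpha$, (5) and (7) give $x(t+1)-x(t)\ge\gamma/(t+1)$. The sum of $1/(t+1)$ over the block is at least $L/2>1/\gamma$. So $x$ is at least $x_\alpha$ at some time in the block.

*Step 3) It keeps the market.* All later intensities are at most $u_\alpha$. If $x(t)\ge x_\alpha$, then (6) gives

$$q_*(t+1)\ge(1-u_\alpha)(\phi_r(x_\alpha)-\gamma)\ge x_\alpha,$$

so $x(t+1)\ge x_\alpha$ by (7). Thus $x(n)\ge x_\alpha>1/2$. Since $n\ge Km\ge2m$, parity holds at $n$, and (1) follows. ∎

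### A.4 Proof of Theorem 4

Work on $\mathcal E(\Delta/4,m)$ and put $\sigma=\Delta/16$. Constants $C$ depend only on $\alpha$. The opening phase lasts at least $Km$ rounds. So, by Lemma 2(ii), parity at the start of a waiting period implies that at its end $t$,

$$1-x(t)\le2H/A\le\sigma.\tag{8}$$

We show that parity is reached at the end of some step, and that it holds again after every later challenge.

**Case $k=1$.** Since $\epsilon\ge1/2$,

$$F(z)=(1-z)-(1-\epsilon)\phi_1(1-z)\ge(1-\kappa/2)(1-z),$$

so $s_g\le C$. Consider a challenge from time $t$ to $t'=\lceil e^{s_g}t\rceil$. Let $z(\cdot)$ solve $z'=F(z)$ with $z(0)=0$, so that $z(s_g)=1/2$. Put $w(i)=z(\ln(i/t))$ and $\Phi_i(y)=y+F(y)/(i+1)$. Then

$$|w(i+1)-\Phi_i(w(i))|\le C/i^2,\qquad|w(t')-1/2|\le1/t.$$

The map $\Phi_i$ is nondecreasing and $(1+C/i)$-Lipschitz on $[0,1]$. Since $t\ge AKm$, Lemma 2(i) gives $p_*(i+1)\ge\phi_1(x(i))-\Lambda/A$ for $i\ge t$.

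If the best arm is the challenger, (7) gives $x(i+1)\ge\Phi_i(x(i))-\Lambda/(Ai)$. In this case put $d_i=(w(i)-x(i))_+$, so that $d_t=0$.

If another arm is the challenger, then $1-q_*=\epsilon+(1-\epsilon)(1-p_*)$. So $y=1-x$ satisfies $y(i+1)\le\Phi_i(y(i))+\Lambda/(Ai)$. In this case put $d_i=(y(i)-w(i))_+$. If parity held after the previous challenge, then $d_t\le2H/A$ by (8).

In both cases,

$$d_{i+1}\le(1+C/i)d_i+C/(Ai).$$

As $\sum_{t\le i<t'}1/i\le C$, we obtain $x(t')\ge1/2-CH/A$, with $C$ independent of $C_1$. For large $C_1$ this is at least $1/2-\Delta/16$, which implies parity because $t'\ge4m$. Thus parity holds after the best arm's own challenge and after each later one. Finally,

$$n\le Km\big(A(e^{s_g}+1)\big)^K,$$

which has the stated form since $\Delta\le1/2$ and $K\le2(J-1)$.

**Case $k\ge2$.** Now $k/(1+g)\le\sigma$ and $\epsilon\ge1-\sigma$. Consider a step that gives $v$ coupons to each member of a group. It adds exposure $\epsilon v$ to each member, plus a further amount totaling at most $\sigma v$ over all arms. We will use $(1+2\sigma)/(1-\sigma)\le1+\Delta/4$.

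*Step 1) The heat of the best arm.* This heat starts at a time at most $\sigma v$. At its end, $N_*\ge(1-\sigma)v\ge m$ and every $N_a\le(1+2\sigma)v$. Hence

$$N_a\le(1+\Delta/4)N_*\tag{9}$$

for all $a$. If the best arm is in group $J$, this is parity at the end of the opening phase, and we go to Step 3.

*Step 2) Its challenge.* Otherwise, no member of its group receives a coupon between this heat and the group's challenge. For a member $a\ne*$, (4) and (9) give $q_a\le q_*$ in such rounds. By induction, (9) persists within the group until the challenge starts at time $t$.

During the challenge, $N_*$ gains at least $\epsilon t$, and any other member gains at most $(\epsilon+\sigma)t\le(1+\Delta/4)\epsilon t$. So (9) still holds within the group at the end. Arms outside the group end with exposure at most $(1+\sigma)t$, while $N_*\ge(1-\sigma)t$. Thus parity holds.

*Step 3) Later challenges.* A later challenge starts at a time $t$ satisfying (8). At its end, $N_*\ge(1-\sigma)t$ and $N_a\le(1+2\sigma)t$ for $a\ne*$. So parity holds again.

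The first heat ends by time $2Km$. Each later heat multiplies the elapsed time by at most $18k/\Delta$. Each challenge, with its waiting period, multiplies it by at most $2Ak$. Hence $n\le2Km(36Ak^2/\Delta)^{J-1}$, which has the stated form. ∎

## Appendix B: Proofs of the Lower Bounds

We first show that an early run of bad choices is too likely to ignore.

**Lemma 8.** *Fix an instance, a suboptimal arm $c$, and $\zeta>0$, $\eta,\omega\in(0,1]$. Let $m=\lceil\zeta\ln T\rceil$. For a deterministic policy, let $Q$ be the law under which the first $m$ users pull $c$ and later users follow the model. Compute exposures under $Q$, and suppose that $N_c(T)\ge\omega T$ on $\mathcal E(\eta,m)$. Then, for $T$ beyond a threshold independent of the policy,*

$$R_T\ge\tfrac12\Delta_c\,\omega T(2+g)^{-m}.$$

*Proof.* On the event that the first $m$ users pull $c$, the true law has density at least $(1+g)^{-m}\prod_{t\le m}p_c(t)$ with respect to $Q$. If users pulled $c$ forever, then $S_c(t)\to\infty$ and $p_c(t)\to1$ almost surely, whatever the policy. Hence $m^{-1}\sum_{t\le m}\ln p_c(t)\to0$ in $Q$-probability. The density is therefore at least $(2+g)^{-m}$ outside an event of $Q$-probability $o(1)$, and

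$$\mathbb E[T_c(T)]\ge(2+g)^{-m}\big(\mathbb E_Q[N_c(T)]-o(T)\big).$$

By Lemma 1, $Q(\mathcal E(\eta,m))\to1$ uniformly in the policy. ∎

### B.1 Proof of Theorem 5

Take $\zeta=1/(2\ln(2+g))$, $m=\lceil\zeta\ln T\rceil$ and $\eta=\delta/(K(1+g))$. Fix a schedule. Let $U_a(t)$ be $\epsilon$ times the number of coupons for $a$ in $(m,t]$, and let $V(t)=t-\sum_aU_a(t)$. Then $V$ is increasing, $V(m)=m$, and

$$t\le(1+g)V(t),\qquad\sum_aU_a(t)\le gV(t).\tag{10}$$

Call arm $a$ *featured* if $U_a(t)\ge\delta V(t)$ for some $t\in[m,T]$.

*Step 1) Every arm must be featured.* Suppose $a$ is not. Take any $c\ne a$ and consider $\nu_{a,c}$ under $Q$, on $\mathcal E(\eta,m)$. We claim that for $m\le t\le T$,

$$N_c(t)\ge(1-\delta)V(t),\qquad N_a(t)\le U_a(t)+\delta V(t).$$

This holds at $t=m$. If it holds at $t$, then (10) and $\delta\le1/32$ give

$$W_c(t)\ge\frac{N_c(t)}4-\eta t\ge\frac{V(t)}8,\qquad\sum_{i\ne c}W_i(t)\le N_a(t)+\frac{\delta t}{1+g}+K\eta t\le4\delta V(t).$$

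So $1-p_c(t+1)\le(32\delta)^\alpha=\delta$, which proves the claim at $t+1$.

In particular $N_c(T)\ge(1-\delta)T/(1+g)$. By Lemma 8, this schedule has regret $\Omega(\sqrt T)$ on $\nu_{a,c}$, uniformly over such schedules. We may assume $\max_{a\ne c}R_T(\nu_{a,c})\le T^{1/3}$, since otherwise the theorem holds for large $T$. Then, with probability at least $1/2$, the schedule features every arm.

*Step 2) Featuring every arm is expensive.* Relabel the arms so that they are featured at times $t_1\le\dots\le t_K$, and put $Z_j=\sum_{i\le j}V(t_i)$. By (10),

$$\delta Z_j\le\sum_{i\le j}U_i(t_j)\le gV(t_j)=g(Z_j-Z_{j-1}).$$

Hence $Z_j\ge(1+\delta/g)Z_{j-1}$. Since $Z_{\lceil K/2\rceil}\ge Km/2$,

$$\sum_aU_a(T)\ge\delta Z_K\ge\frac{\delta Km}2\Big(1+\frac\delta g\Big)^{\lfloor K/2\rfloor}.$$

Thus $\epsilon B_T$ is at least half the right side.

Every arm has gap at least $1/2$ in one of $\nu_{1,2}$ and $\nu_{2,1}$. A promoted arm is pulled with probability at least $\epsilon$, and the schedule has the same law in both instances. Therefore

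$$R_T(\nu_{1,2})+R_T(\nu_{2,1})\ge\epsilon B_T/2.\tag{11}$$

Both claims follow. ∎

### B.2 Proof of Theorem 6

Write $\ell=\ln T$. With probability at least $1/2$ the schedule has at most $2\beta\ell$ coupons. Fix such a schedule. Let $M=4\beta+9$ and $n=\lceil L\ell\rceil$, where $L$ is a large constant. Let $\mathcal S_{a,c}$ be the event that $W_c(t)-W_a(t)\ge M\ell$ for some $t\le2n$, and let $\mathcal S=\bigcup_{a\ne c}\mathcal S_{a,c}$.

*Step 1) A wrong arm gains a lead.* First consider $\nu_1^\sigma$ with $\sigma=L^{-2/3}$. Suppose $\mathcal E(1/L,n)$ holds and $\mathcal S$ fails. In this step, implicit constants depend only on $K$, $\alpha$ and $\beta$.

For $n\le t\le2n$, the scores sum to at least $t/2-Kt/L\ge n/4$ and differ by at most $M\ell=O(n/L)$. Hence $p_i(t+1)=1/K+O(1/L)$ for every arm. Including the effect of the coupons,

$$N_i(2n)-N_i(n)=n/K+O(n/L).$$

So $W_1-W_2$ grows by $\sigma n/K+O(n/L)$ between times $n$ and $2n$. For large $L$ this exceeds $2M\ell$, a contradiction. By Lemma 1, $\mathcal S$ has probability at least $1/2$ under $\nu_1^\sigma$ for large $T$.

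Let $P_0$ be the law when all means equal $1/2$. Over $2n$ rounds, the relative entropy of the law under $\nu_1^\sigma$ with respect to $P_0$ is at most $8n\sigma^2\le16L^{-1/3}\ell$. By data processing,

$$\tfrac12\ln\big(1/P_0(\mathcal S)\big)\le16L^{-1/3}\ell+\ln2.$$

Fix $L$ large enough that $P_0(\mathcal S)\ge T^{-1/8}$ for large $T$. Then some pair has $P_0(\mathcal S_{a,c})\ge T^{-1/8}/K^2$.

Put $\rho=1+1/L$. Choose $\xi>0$, depending only on $L$ and $\alpha$, so small that

$$\rho':=\frac{\rho^\alpha}{1+2\xi}>\rho\qquad\text{and}\qquad(1-2\xi)^{2n}\ge T^{-1/16}.$$

The law of the first $2n$ rounds under $\nu_a^\xi$ has density at least $(1-2\xi)^{2n}$ with respect to $P_0$. So $\mathcal S_{a,c}$ has probability at least $T^{-1/4}$ under $\nu_a^\xi$ for large $T$.

*Step 2) The lead persists.* Work under $\nu_a^\xi$. Let $t_1$ be the first time with $W_c-W_a\ge M\ell$, and let $t_2$ be the first time from $t_1$ on with $W_c<\rho W_a$. Put $Z=G_c-\rho G_a$. By (3), the event $\mathcal D$ that $|W_i(t)-G_i(t)|\le\ell$ for all $i$ and $t\le T$ has probability at least $1-1/T$.

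Suppose that $\mathcal D$ holds, $t_1\le2n$ and $t_2\le T$. Then

$$Z(t_1)\ge(M-2)\ell-2n/L\ge(M-5)\ell,\qquad Z(t_2)\le3\ell.$$

Rounds with coupons lower $Z$ by at most $4\beta\ell$ in total. So the increments of $Z$ in the coupon-free rounds of $(t_1,t_2]$ sum to at most $-\ell$.

Each such increment is $1$, $-\rho$ or $0$, and the first value is conditionally at least $\rho'$ times as likely as the second. Since $\rho'>\rho$, there is $\lambda>0$ with $\rho'(1-e^{-\lambda})\ge e^{\lambda\rho}-1$. The exponential of $-\lambda$ times the running sum of these increments is then a supermartingale. Given the history at $t_1$, the sum reaches $-\ell$ with probability at most $T^{-\lambda}\le1/2$.

Consequently, with probability at least $T^{-1/4}/2-1/T$, we have $W_c(t)\ge W_a(t)$ for all $2n\le t\le T$. On this event $q_a\le1/2$ in every coupon-free round after $2n$, so $T-N_a(T)\ge T/3$. The schedule thus has regret at least $\xi T^{3/4}/9$ on $\nu_a^\xi$. Averaging over schedules gives $\sum_aR_T(\nu_a^\xi)\ge\xi T^{3/4}/18$, which proves the first claim.

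*Step 3) The characterization.* Theorem 3 gives sufficiency. Conversely, suppose that $h$ is bounded along a sequence of horizons and that the regret is $O(h(T)\ln T)$ on every instance. By (11), $B_T=O(\ln T)$ along that sequence. The first claim then gives regret at least $\sqrt T$ on one of $K$ fixed instances, a contradiction. ∎

### B.3 Proof of Proposition 7

Condition on the policy's randomization. Consider $\nu_a^\xi$ and an arm $c\ne a$ under the law $Q$ of Lemma 8. On $\mathcal E(\eta,m)$, if $t\ge m$ and $N_c(t)\ge x_\alpha t$, then

$$W_c(t)\ge(x_\alpha/2-\eta)t,\qquad\sum_{i\ne c}W_i(t)\le\big((1/2+\xi)(1-x_\alpha)+K\eta\big)t.$$

As $\xi,\eta\to0$, the resulting lower bound on $p_c(t+1)$ tends to $\phi_1(x_\alpha)=\kappa x_\alpha>(1+g)x_\alpha$. Fix $\xi$ and $\eta$ small enough that $q_c(t+1)\ge p_c(t+1)/(1+g)\ge x_\alpha$. By induction, $N_c(T)\ge x_\alpha T$.

Lemma 8 now gives $R_T=\Omega(T^{1-\zeta\ln(2+g)})$ for every $\zeta>0$, on an instance that does not depend on $\zeta$. ∎
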